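# Shared Latent Vectors in Heterogeneous Networks with Overlapping Latent Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space models for $T$ networks on $n$ nodes split each network into $k$ shared factors and several network-specific ones. Existing guarantees require the shared factors to span the whole intersection of the networks' latent spaces. We study the case where the intersection has $r\ge1$ further dimensions. For almost every choice of the network-specific factors, the model is identifiable if and only if $T\ge3$ and $(T-1)(k+1)>2r$. For dense exponential-family networks with fixed latent dimensions and $T\le n$, and under spectral regularity conditions, we construct an estimator whose error bound matches a local lower bound up to logarithmic factors. Generic identifiable configurations keep the oracle squared error $1/T$. A factor that enters every network with varying strength slows the rate to $1/\sqrt T$.

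## 1 Introduction

Multiplex data record several relations among one set of nodes, such as advice, friendship and collaboration among the same people. A basic task is to separate what the relations have in common from what is particular to each. In the inner-product form of the model of MacDonald et al. (2022), network $t$ has parameter matrix $ZZ^\top+W_tW_t^\top$, with shared factors $Z$ and network-specific factors $W_t$. Tian, Sun and He (2024), henceforth TSH, showed for general edge distributions that $T\lesssim n$ networks determine $Z$ with squared error $1/T$, up to logarithms. This is the rate of an oracle who knows every $W_t$.

Both analyses assume that $[Z,W_t,W_s]$ has independent columns for at least one pair of networks. Any latent direction present in all networks must then be a shared one. This excludes an ordinary situation: an attribute such as seniority may affect every relation, but with a different strength in each. We therefore ask: *can a shared factor be distinguished from one that is merely present in every network, and how accurately?*

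Each network induces an inner product on the intersection of the latent spaces, and the shared factors span a subspace on which all these inner products agree. This observation leads to two results.

First, we find the exact number of networks needed for generic identifiability (Theorem 1). When $1\le r\le k$, two networks almost never suffice and three almost always do, even if all latent spaces coincide.

Second, we determine the estimation rate (Theorems 2 and 3). Consider dense exponential-family networks with fixed latent dimensions and $T\le n$, under the spectral conditions of Section 4. Up to logarithms, the rate is
$$\frac1T+\frac{n}{(n^2T)^{1/\alpha}},$$
where $\alpha$ is the order at which the inner products separate away from the shared subspace. One estimator attains this rate without knowing $\alpha$. Generic identifiable configurations have $\alpha=1$, and factors of varying strength give $\alpha=2$. No fixed configuration has an order strictly between these two, and orders as large as $2^r$ occur.

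The slower rate has a simple cause. For vectors $z,h$ and strengths $\lambda_t$, replace $z$ by $z+sh$ and $w_t=\lambda_t^{1/2}h$ by $\lambda_t^{1/2}h-s\lambda_t^{-1/2}z$. This moves the shared factor by order $s$, but changes $zz^\top+w_tw_t^\top$ by only $s^2(hh^\top+zz^\top/\lambda_t)$.

Section 2 treats the model and its identifiability. Section 3 constructs the estimator and reviews related work. Section 4 gives the rates, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{2\to\infty}$ for the operator, Frobenius, nuclear, largest-entry and largest-row norms. The symbols $\odot$, $\otimes$ and $^+$ denote the entrywise product, Kronecker product and pseudoinverse. The loss is $\operatorname{dist}(Z,Z')=\min_O\|Z-Z'O\|_{\rm F}$, with $O$ orthogonal. Constants $c,C$ do not depend on $(n,T)$.

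## 2 Model for networks with overlapping latent spaces

### 2.1 Latent space model

We observe $T\ge2$ symmetric matrices $A_t$ with independent entries
$$A_{t,ij}\sim p(\cdot\mid\Theta^\star_{t,ij})\quad(i\le j),\qquad \Theta_t^\star=Z^\star Z^{\star\top}+W_t^\star W_t^{\star\top}.\tag{1}$$
Here $Z^\star\in\mathbb R^{n\times k}$ with $k\ge1$, and $W_t^\star\in\mathbb R^{n\times k_t}$. Throughout, $Y_t^\star=[Z^\star,W_t^\star]$ has $d_t=k+k_t$ independent columns. The log-likelihood of an edge is $l(\theta;x)=\theta x-\nu(\theta)$, and its mean is $\mu(\theta)=\nu'(\theta)$.

Let $\mathcal C_t$ be the column space of $Y_t^\star$, with orthogonal projector $\Pi_t$. Let $\mathcal C=\bigcap_t\mathcal C_t$ have dimension $m=k+r$. We call $r$ the *overlap*. The pairwise independence assumed in earlier work forces $r=0$.

### 2.2 Identifiability

The parameters are *identifiable* if all parameters of the same dimensions that give the same matrices $\Theta_t^\star$ differ from them by orthogonal transformations of $Z$ and of each $W_t$.

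Let $U\in\mathbb R^{n\times m}$ be an orthonormal basis of $\mathcal C$, and define
$$P_t=nU^\top(\Theta_t^\star)^+U,\qquad \bar P=\frac1T\sum_tP_t,\qquad Q_t=P_t-\bar P .$$
We regard the positive definite matrices $P_t$ as quadratic forms. Let $\mathrm{Gr}$ be the set of $k$-dimensional subspaces of $\mathbb R^m$, and let $L^\star=\operatorname{col}(U^\top Z^\star)$ have orthonormal basis $V^\star$. For $L\in\mathrm{Gr}$ with orthonormal basis $V$, put
$$\Delta(L)^2=\frac1T\sum_t\|V^\top Q_tV\|_{\rm F}^2,\qquad \delta(L)=\|(I-VV^\top)V^\star\|_{\rm F},$$
$$Z(L)=\sqrt n\,UV(V^\top\bar PV)^{-1/2}.$$
Thus $\Delta(L)$ measures the disagreement of the forms on $L$, and $\delta(L)$ is the distance from $L$ to $L^\star$.

**Proposition 1.** *Up to orthogonal transformations, the shared factors compatible with $\Theta_1^\star,\dots,\Theta_T^\star$ are exactly the matrices $Z(L)$ with $\Delta(L)=0$. Hence the parameters are identifiable if and only if $L^\star$ is the only zero of $\Delta$.*

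If $r=0$, then $\mathrm{Gr}$ is a single point and identifiability is automatic. For $r\ge1$ there is a sharp threshold.

**Theorem 1.** *Fix subspaces $\mathcal C_t$ of dimensions $d_t$ whose intersection has dimension $k+r$, with $r\ge1$. Fix $Z^\star$ of rank $k$ with columns in the intersection. For Lebesgue-almost every $(W_1^\star,\dots,W_T^\star)\in\prod_t\mathcal C_t^{k_t}$, the parameters are identifiable if and only if*
$$T\ge3\quad\text{and}\quad (T-1)(k+1)>2r.\tag{2}$$

A single shared factor thus needs $r+2$ networks, while $k\ge r$ shared factors need only three.

### 2.3 Challenges for estimation

Each $P_t$ can be estimated with standard error of order $1/n$, so pooling should reveal disagreements of size $1/(n\sqrt T)$. However, the curvature of the link and the nonlinearity of the pseudoinverse create biases of order $1/n$, which averaging need not reduce. When $\Delta\asymp\delta^2$, an error of that size in $\Delta$ only gives $\operatorname{dist}^2\lesssim1$, with no gain from pooling. Our construction removes these biases.

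## 3 Estimation of the latent spaces

The procedure has three stages:

- (a) turn each network into a nearly unbiased observation of $\Theta_t^\star$;
- (b) estimate $\mathcal C$ and the forms $P_t$;
- (c) find the subspace on which the estimated forms agree best.

We take as known $k$, $r$, the $k_t$, and a bound $M_1$ on the row norms of the $Y_t^\star$. If an inverse or square root below is undefined, the estimator is set to zero.

### 3.1 Individual estimation

Fix $t$ and drop it from the notation. Assign each pair $i\le j$ independently and uniformly to one of three folds, with symmetric indicator matrices $\Omega^1,\Omega^2,\Omega^3$. Let $\check\Theta$ solve the convex problem
$$\max_{\Theta\succeq0,\ \max_i\Theta_{ii}\le M_1^2}\ \sum_{i,j}\Omega^1_{ij}\,l(\Theta_{ij};A_{ij})-\sqrt n\log n\,\operatorname{tr}\Theta .$$
Let $\check Y\check Y^\top$, with $\check Y\in\mathbb R^{n\times d}$, be its best rank-$d$ approximation. As in the pseudo-likelihood of TSH, refit each row:
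$$\tilde y_i=\operatorname*{arg\,max}_{\|y\|\le M_1}\sum_j\Omega^1_{ij}\,l(\langle y,\check y_j\rangle;A_{ij}).$$
Put $\tilde\Theta=\tilde Y\tilde Y^\top$. Let $\tilde\Pi$ project onto $\operatorname{col}(\tilde Y)$, and let $\mathcal P(F)=F-(I-\tilde\Pi)F(I-\tilde\Pi)$. With functions and quotients taken entrywise, define
$$B=\frac{A-\mu(\tilde\Theta)}{\mu'(\tilde\Theta)},\qquad h=\frac{\mu''(\tilde\Theta)}{2\mu'(\tilde\Theta)},\qquad \hat D=\mathcal P(3\Omega^2\odot B).$$
On the entries of fold 3, set
$$X=\tilde\Theta+B-h\odot\hat D\odot B,\qquad \hat N=B.\tag{3}$$
Permuting the folds cyclically fills in the other entries. This gives symmetric matrices $X_t$ and $\hat N_t$.

### 3.2 The common space and its forms

For a symmetric matrix $F$ with leading eigenpairs $(\lambda_i,u_i)$, let
$$f_j(F)=\sum_{i\le d_t}\lambda_i^{-j}u_iu_i^\top,\qquad j=0,1.$$
With $G_t=\Theta_t^\star/n$, we have $f_0(G_t)=\Pi_t$ and $f_1(G_t)=G_t^+$.

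Draw symmetric matrices $S_t$ of independent random signs. Put $\hat G_t=X_t/n$ and $\mathcal E_t=S_t\odot\hat N_t/n$, and form the bias-corrected estimates
$$\hat f_{j,t}=2f_j(\hat G_t)-\tfrac12\{f_j(\hat G_t+\mathcal E_t)+f_j(\hat G_t-\mathcal E_t)\}.\tag{4}$$
Let $\hat U$ contain the $m$ leading eigenvectors of $T^{-1}\sum_t\hat f_{0,t}$. Define
$$\hat P_t=\hat U^\top\hat f_{1,t}\hat U,\qquad \hat P=\frac1T\sum_t\hat P_t,\qquad \zeta_t=\operatorname{vec}\{\hat U^\top f_1(\hat G_t)\,\mathcal E_t\,f_1(\hat G_t)\hat U\}.$$
The vector $\zeta_t$ imitates the noise in $\hat P_t$.

### 3.3 Extracting the shared space

Let $q_t=\operatorname{vec}Q_t$ and $\Sigma=T^{-1}\sum_tq_tq_t^\top$, so that $\Delta(L)=\|\Sigma^{1/2}(V\otimes V)\|_{\rm F}$. Estimate $\Sigma$ by
$$\hat\Sigma=\frac1T\sum_t(\hat q_t\hat q_t^\top-\zeta_t\zeta_t^\top),\qquad\hat q_t=\operatorname{vec}(\hat P_t-\hat P).$$
Obtain $\hat\Sigma_0$ by setting to zero every eigenvalue of $\hat\Sigma$ below $n^{-2}$. Let $\hat L\in\mathrm{Gr}$, with orthonormal basis $\hat V$, minimize $\|\hat\Sigma_0^{1/2}(V\otimes V)\|_{\rm F}$ to within $n^{-2}$. Since $\mathrm{Gr}$ has fixed dimension $kr$, a grid of polynomial size suffices. The estimator is
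$$\hat Z=\sqrt n\,\hat U\hat V(\hat V^\top\hat P\hat V)^{-1/2}.$$
Finally, $\hat W_t\hat W_t^\top$ is the best positive semidefinite approximation of rank at most $k_t$ to $\tilde\Theta_t-\hat Z\hat Z^\top$, in Frobenius norm.

### 3.4 Related works

Table 1 compares the results for model (1).

| Work | Edges | Overlap | Squared error for $Z^\star$ |
|---|---|---|---|
| MacDonald et al. (2022) | Gaussian | $r=0$ | $1/T$, if $T=o(\sqrt n)$ |
| TSH | general | $r=0$ | $1/T$ |
| This paper | exponential family | any fixed $r$ | $1/T+n(n^2T)^{-1/\alpha}$ |

*Table 1. Rates for $T\le n$, up to logarithms, under each paper's conditions. The second term in the last row is absent when $r=0$.*

A second line of work estimates the common subspace itself. It includes Arroyo et al. (2021), Yang and Ma (2025), and the bias-corrected subspace intersection of Song et al. (2026). Liu et al. (2026) and Xie and Huang (2026) also debias layer-specific interaction matrices under nonlinear links. These works concern analogues of $\mathcal C$ and the $P_t$, whereas we must locate $Z^\star$ inside $\mathcal C$. Chandra et al. (2023) study a different overlap in factor analysis, where the study-specific loadings lie in the span of the shared ones.

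Subspaces on which several covariance matrices agree are the object of stationary subspace analysis (von Bünau et al., 2009). Geometrically, they are linear spaces on an intersection of quadrics. Over $\mathbb C$, Debarre and Manivel (1998) give the dimension of this family, and Bastianelli et al. (2020) prove generic uniqueness in the overdetermined case. The dimension counts in our proof of Theorem 1 are adapted from that literature. We add the reduction from model (1) and the real-variable arguments for necessity, including the case of equality in (2).

The estimator borrows cross-fitting (Chernozhukov et al., 2018), second-order correction (Robins et al., 2008) and the wild bootstrap (Wu, 1986). Measuring local difficulty by a modulus and a hardest alternative follows Donoho and Liu (1991) and Cai and Low (2015). Slow rates under singular information are classical in finite-dimensional models (Rotnitzky et al., 2000).

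## 4 Theory for estimating latent spaces

**Condition 1.** The dimensions $d_t$ are bounded. For positive constants $M_0,\dots,M_3$, we have $T\le n^{M_0}$ and:

- (i) $\|Y_t^\star\|_{2\to\infty}\le M_1$ for all $t$;
- (ii) $Y_t^{\star\top}Y_t^\star\succeq M_2nI$ for all $t$;
- (iii) $\|T^{-1}\sum_t\Pi_t-UU^\top\|\le1-M_3$.

Part (iii) is the misalignment condition of Yang and Ma (2025), imposed only outside $\mathcal C$. It holds trivially when all $\mathcal C_t$ coincide.

It also follows from the conditions of TSH, which give $r=0$ and $\|\sum_tW_t^\star W_t^{\star\top}\|\le M_2nT/8$. Indeed, with $\Pi^\perp=I-UU^\top$, part (ii) then gives $\Pi_t-UU^\top\preceq\Pi^\perp W_t^\star W_t^{\star\top}\Pi^\perp/(M_2n)$. So the norm in (iii) is at most $1/8$.

**Condition 2.** The edges follow a fixed nondegenerate natural exponential family, with $\nu$ finite on an open interval containing $[-M_1^2,M_1^2]$.

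This covers Bernoulli, Poisson and unit-variance Gaussian edges.

**Condition 3.** At least one of the following holds:

- (i) $\Delta(L)\ge M_4\,\delta(L)^3$ for all $L$, where $M_4>0$ is a constant;
- (ii) $\Sigma$ has no eigenvalue in $(0,n^{-3/2})$.

Part (ii) holds for any fixed collection of forms once $n$ is large. The error is governed by the modulus
$$\omega(\eta)=\max\{\delta(L):L\in\mathrm{Gr},\ \Delta(L)\le\eta\}.$$

**Theorem 2.** *Assume Conditions 1–3. There are constants $b,C$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that with $\kappa=C_\varepsilon\log^bn$ and probability $1-O(n^{-\varepsilon})$,*
$$\operatorname{dist}^2(\hat Z,Z^\star)\le\frac{\kappa}{T\wedge n}+Cn\,\omega^2\!\left(\frac{\kappa}{n\sqrt{T\wedge n}}\right),$$
$$\max_t\operatorname{dist}^2(\hat W_t,W_t^\star)\le\kappa+C\operatorname{dist}^2(\hat Z,Z^\star).$$

For $r=0$ we have $\omega=0$, and this recovers the rates of TSH for polynomially many networks, up to the power of the logarithm. For $T\le n$, both terms in the first bound are necessary.

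**Theorem 3.** *Assume Conditions 1 and 2. There is $c>0$ such that the following hold for large $n$.*

*(i) There is a second parameter with the same dimensions and the same spaces $\mathcal C_t$ such that every estimator $\tilde Z$ satisfies*
$$\Pr\Big\{\operatorname{dist}^2(\tilde Z,Z)\ge cn\,\omega^2\big(c/(n\sqrt T)\big)\Big\}\ge1/4$$
*under at least one of the two parameters, where $Z$ is that parameter's shared factor.*

*(ii) There is a finite family of rotated parameters $(OZ^\star,OW_1^\star,\dots,OW_T^\star)$, all with the same forms $P_t$, such that every estimator has squared error at least $c/T$ with probability at least $1/4$ under some member.*

*All these parameters satisfy Condition 1 with constants changed by $o(1)$.*

Say that the parameters have *order* $\alpha$ if $\omega(\eta)\asymp\eta^{1/\alpha}$ for $0<\eta\le1$, with constants free of $(n,T)$. This implies $\Delta\gtrsim\delta^\alpha$, so Condition 3(i) holds whenever $\alpha\le3$.

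**Corollary 1.** *Assume Conditions 1 and 2, $T\le n$, and order $\alpha$. If $\alpha>3$, assume also Condition 3(ii). Then the upper bound for $\hat Z$ in Theorem 2 and the larger of the lower bounds in Theorem 3 both equal, up to logarithmic factors,*
$$1/T+n(n^2T)^{-1/\alpha}.$$

It remains to determine the order.

**Proposition 2.** *Let $r\ge1$.*

*(i) Every fixed identifiable collection $P_1,\dots,P_T$ has a rational order in $\{1\}\cup[2,\infty)$.*

*(ii) Under (2), almost every collection of forms with a given common restriction to $L^\star$ has order $1$. Suppose such forms are drawn independently from a fixed density, with eigenvalues in a compact subset of $(0,\infty)$. Then almost surely the order is $1$ uniformly over all $T$ satisfying (2).*

*(iii) Assume Condition 1. Let $W_t^\star=[H\Lambda_t^{1/2},H_t]$, where $\mathcal C=\operatorname{col}[Z^\star,H]$ and the symmetric $r\times r$ matrices $\Lambda_t$ have eigenvalues in $[c,C]$. Suppose that, for every unit $x$, the variance over $t$ of $x^\top\Lambda_t^{-1}x$ is at least $c$. Then the parameters are identifiable and have order $2$.*

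*(iv) For every $k$ and $r$, some identifiable collection of $r+1$ forms has order $2^r$.*

Repeating every form equally often leaves $\Delta$ unchanged, so (i) and (iv) also give examples with growing $T$.

For $r=1$, part (iii) says that one factor present in all networks, with strengths of nonvanishing variance, changes the rate from $1/T$ to $1/\sqrt T$. This lower bound concerns model (1), in which the special form of $W_t^\star$ is not known to the analyst.

**Remark 1.** The rate $1/\sqrt T$ is also minimax over a uniformly identifiable class. Take Bernoulli, Poisson or Gaussian edges, $k=r=1$, $d_t=2$, and $T\le n$ divisible by four. For $\sigma=\pm1$ and small $s$, let
$$F(x)=x_2^2-s^2x_1^2,\qquad F_\sigma(x)=sx_1(x_2-\sigma sx_1).$$
Let $P_t$ run equally often through $I\pm F/4$ and $I\pm F_\sigma/4$. Set $\Theta_t=nUP_t^{-1}U^\top$, where $\|U\|_{2\to\infty}\lesssim n^{-1/2}$.

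Since $F-2\sigma F_\sigma=(x_2-\sigma sx_1)^2$, both parameters satisfy $\Delta\ge\delta^2/13$. Their Kullback–Leibler divergence is $O(n^2Ts^4)$, and their shared factors are at squared distance of order $ns^2$. Taking $s^2=c/(n\sqrt T)$ gives the lower bound $c/\sqrt T$. Theorem 2 attains it, up to logarithms, uniformly over parameters satisfying Condition 1 and $\Delta\ge\delta^2/13$.

## 5 Discussions

Shared factors can be recovered even when column spaces do not distinguish them from network-specific ones. The gain from pooling then depends on how the networks differ on their common space. Generic differences preserve the oracle rate, while differences in strength alone give its square root.

Our results are theoretical and concern dense networks with known, bounded dimensions and positive semidefinite components. We do not claim optimality for $T\gg n$, and we have not optimized logarithmic factors. The grid search becomes expensive as $kr$ grows. The rate when Condition 1(iii) or both parts of Condition 3 fail is not addressed here.

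# Supplementary Material

**Notation.** Letters introduced within a proof are local to it. For the algebraic arguments, choose orthonormal coordinates with $L^\star=\mathbb R^k\times\{0\}$, and write
$$F_i=P_i-P_T=\begin{pmatrix}0&B_i\\B_i^\top&C_i\end{pmatrix},\qquad 1\le i\le T-1.$$
Subspaces near $L^\star$ are graphs $L_K=\{(x,Kx)\}$ with $K\in\mathbb R^{r\times k}$, and $\delta(L_K)\asymp\|K\|_{\rm F}$. The restriction of $F_i$ to $L_K$ is
$$B_iK+K^\top B_i^\top+K^\top C_iK.\tag{5}$$
Let $\mathcal J(K)=(B_iK+K^\top B_i^\top)_{i<T}$ be the linear part.

## A Proofs of Propositions

### A.1 Proof of Proposition 1

A matrix $Y\in\mathbb R^{n\times d_t}$ satisfies $YY^\top=\Theta_t^\star$ exactly when $Y=Y_t^\star O$ with $O$ orthogonal. Since $Y_t^{\star\top}(\Theta_t^\star)^+Y_t^\star=I$, this says that the columns of $Y$ are an orthonormal basis of $\mathcal C_t$ for the inner product $x^\top(\Theta_t^\star)^+y$.

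Every orthonormal system extends to a basis. So $Z$ is a compatible shared factor exactly when its columns lie in $\mathcal C$ and are orthonormal for all $T$ inner products. Writing $Z=\sqrt n\,UK$, the condition is $K^\top P_tK=I$ for all $t$. Equivalently, $\Delta(\operatorname{col}K)=0$ and $K^\top\bar PK=I$. This proves the first claim.

Finally, $Z$ determines $W_tW_t^\top$, and hence $W_t$ up to an orthogonal transformation. ∎

### A.2 Proof of Proposition 2

(i) The function $\omega$ is semialgebraic, nondecreasing and positive on $(0,1]$. It tends to zero at zero, by compactness and identifiability. Its Puiseux expansion (Bochnak et al., 1998) gives $\omega(\eta)\asymp\eta^{1/\alpha}$ with $\alpha>0$ rational.

If $\mathcal J$ is injective, (5) gives $\Delta\asymp\delta$ near $L^\star$, and compactness extends this to $\mathrm{Gr}$. Then $\alpha=1$. If $\mathcal J(K)=0$ for some $K\ne0$, then $\Delta(L_{sK})=O(s^2)$ while $\delta(L_{sK})\asymp s$ as $s\downarrow0$. Then $\alpha\ge2$.

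(ii) Step 2 of Section B.1 shows that, under (2), almost every collection is identifiable with $\mathcal J$ injective. This proves the first claim.

For the second, let $T_0$ be the least $T$ satisfying (2), and divide the forms into blocks of length $T_0$. The disagreement function of block $j$ satisfies $\Delta_j\ge c_j\delta$, where the best constants $c_j$ are positive, independent and identically distributed. A mean minimizes a sum of squared deviations, so
$$T\Delta^2\ge T_0\sum_{j\le T/T_0}c_j^2\,\delta^2.$$
The strong law gives $\Delta\gtrsim\delta$ uniformly in $T\ge T_0$. Boundedness of the forms gives $\Delta\lesssim\delta$.

(iii) The singular values of $[Z^\star,H]/\sqrt n$ are bounded above and away from zero. For a unit vector $v$, write $Uv=(Z^\star a+Hx)/\sqrt n$. Then $\|x\|$ is comparable to the distance from $v$ to $L^\star$. Since $Y_t^{\star\top}(\Theta_t^\star)^+Y_t^\star=I$,
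$$v^\top P_tv=\|a\|^2+x^\top\Lambda_t^{-1}x.$$
Hence $|v^\top Q_tv|\le C\|x\|^2$ and $T^{-1}\sum_t(v^\top Q_tv)^2\ge c\|x\|^4$. Maximizing over unit $v\in L$ gives $\Delta(L)\asymp\delta(L)^2$.

(iv) We adapt the classical chain example for Łojasiewicz exponents (see Kollár, 1999). In coordinates $(z,w)\in\mathbb R^k\times\mathbb R^r$, take $P_{r+1}=I$ and
$$F_j(z,w)=(w_j^2-z_1w_{j+1})/4,\qquad 1\le j\le r,\quad w_{r+1}=0.$$
If $\Delta(L)\le\eta\le1$, every unit vector in $L$ satisfies $w_j^2\le|w_{j+1}|+C\eta$. Downward induction gives $\|w\|\le C\eta^{2^{-r}}$.

Conversely, consider the subspace $w_j=s^{2^{j-1}}z_1$, $1\le j\le r$. On it, $F_j=0$ for $j<r$ and $F_r=s^{2^r}z_1^2/4$. Thus $\delta\asymp s$ and $\Delta\asymp s^{2^r}$. ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 1

Put $s=T-1$, and let $\mathcal F$ be the space of quadratic forms vanishing on $L^\star$.

*Step 1: reduction to generic forms.* The map $(W_t^\star)\mapsto(F_i)\in\mathcal F^s$ is rational, because $(YY^\top)^+=Y(Y^\top Y)^{-2}Y^\top$. Its image has nonempty interior. Indeed, any inner product on $\mathcal C$ that makes $Z^\star$ orthonormal extends to $\mathcal C_t$, and is realized by completing $Z^\star$ to an orthonormal basis.

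By Sard's theorem the map is a submersion somewhere, and hence outside a proper algebraic subset. Preimages of null sets are therefore null. It suffices to treat almost every $(F_i)\in\mathcal F^s$.

We use the following dimension count. Suppose a semialgebraic family of linear systems has dimension $a$, and each system has rank greater than $a$. Then the union of their solution spaces has less than full dimension, so it is null.

*Step 2: sufficiency.* Assume (2), and fix $0\le j<k$. The subspaces $L$ with $\dim(L\cap L^\star)=j$ form a set of dimension at most $j(k-j)+(k-j)r$.

Restriction maps $\mathcal F$ onto the forms on $L$ that vanish on $L\cap L^\star$. So requiring all $F_i$ to vanish on $L$ imposes $s(k-j)(k+j+1)/2$ independent equations. The rank exceeds the dimension by at least
$$\frac{k-j}2\,\{s(k+1)-2r+(s-2)j\}>0.$$
Thus $L^\star$ is almost always the only zero of $\Delta$.

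The same numbers show that $\mathcal J$ is almost always injective. Matrices $K$ with $j$-dimensional kernel form a set of dimension at most $(k-j)(r+j)$. As $B_i$ varies, $B_iK+K^\top B_i^\top$ ranges over all forms on $\mathbb R^k$ vanishing on $\ker K$.

*Step 3: necessity when $s=1$.* Almost always $B_1\ne0$. We can then choose $v$ with $v^\top F_1v\ne0$ and $v^\top F_1x\ne0$ for some $x\in L^\star$. In particular, $v\notin L^\star$. The reflection
$$y\mapsto y-2\,\frac{v^\top F_1y}{v^\top F_1v}\,v$$
preserves $F_1$ and moves $x$ out of $L^\star$. The image of $L^\star$ is a second zero of $\Delta$.

*Step 4: necessity when $s\ge2$ and $s(k+1)\le2r$.* We first show that $\mathcal J$ is almost always surjective. If it is not, there are symmetric matrices $S_i$, not all zero, with $\sum_iS_iB_i=0$.

Suppose the column spaces of the $S_i$ together span $h$ dimensions, where $1\le h\le k$. The equation then has rank $hr$ in $(B_i)$. Up to scale, such tuples form a set of dimension at most
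$$h(k-h)+\frac{sh(h+1)}2-1\le\frac{hs(k+1)}2-1<hr.$$
So $\mathcal J$ is almost always surjective.

If $s(k+1)<2r$, the implicit function theorem applied to (5) gives a positive-dimensional manifold of zeros.

If $s(k+1)=2r$, consider the vector bundle over the compact manifold $\mathrm{Gr}$ whose fibre at $L$ consists of $s$-tuples of forms on $L$. Its rank is $kr=\dim\mathrm{Gr}$. The restrictions of $(F_i)$ define a section with a transverse zero at $L^\star$. By homotopy invariance of mod 2 intersection numbers (Guillemin and Pollack, 1974, Chapter 2), all sections transverse to the zero section have the same number of zeros modulo 2. The section defined by $(I,\dots,I)$ has none. Hence $L^\star$ cannot be the only zero. ∎

### B.2 Preliminary lemmas for Theorem 2

Assume Conditions 1 and 2. Put
$$\epsilon=n^{-1/2},\qquad\rho=(T\wedge n)^{-1/2}\ge\epsilon.$$
Write $\xi\prec a$, or $\xi=O_\prec(a)$, if there is $b$ such that
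$$\Pr(\|\xi\|>C_\varepsilon a\log^bn)\le C_\varepsilon n^{-\varepsilon}\quad\text{for every }\varepsilon>0.$$
Such bounds are uniform in all indices and in the choice of deterministic unit vectors $u,v$. They survive polynomially many union bounds.

Consider polynomially many independent centered variables with $(\mathbb E|\xi_e|^p)^{1/p}\le Cp^2$ for $p\ge2$. For fixed coefficients and fixed symmetric $n\times n$ matrices $K_e$,
$$\sum_ea_e\xi_e\prec\|a\|_2,\qquad\sum_{e\ne e'}a_{ee'}\xi_e\xi_{e'}\prec\|a\|_{\rm F},\qquad\sum_e\xi_eK_e\prec\Big\|\sum_eK_e^2\Big\|^{1/2}.\tag{6}$$
The first two follow from the moment inequalities in Erdős et al. (2013, Appendix B), with $p\asymp\log n$. The third follows from symmetrization and Tropp (2012, Theorem 4.1). We also apply (6) conditionally.

The symmetric indicator matrices $I_e$ of node pairs satisfy $\sum_eI_e^2=nI$. So a symmetric matrix $E$ with entries as above, and a fixed symmetric $K$, satisfy
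$$E\odot K\prec\sqrt n\,\|K\|_{\max},\qquad u^\top(E\odot K)v\prec\|K\|_{\max}.\tag{7}$$

We need two deterministic inequalities:
$$\|K\odot(HY^\top)\|\le\|K\|\,\|H\|_{2\to\infty}\|Y\|_{2\to\infty},\tag{8}$$
$$\|YY^\top-Y'Y'^\top\|_{\rm F}^2\ge2(\sqrt2-1)\,\sigma_{\min}^2(Y)\operatorname{dist}^2(Y,Y').\tag{9}$$
Inequality (8) is Schur's bound, obtained by expanding over the columns of $H,Y$ and using Cauchy–Schwarz. Inequality (9) is Lemma 5.4 of Tu et al. (2016).

Let $E_t=A_t-\mu(\Theta_t^\star)$, $N_t=E_t/\mu'(\Theta_t^\star)$ and $N_t^\circ=S_t\odot N_t$. Each has independent, centered, uniformly sub-exponential entries on and above the diagonal. Let $J$ be the all-ones matrix. We drop $t$ in Lemmas 1–3.

**Lemma 1.** *After a rotation of $\tilde Y$, we have $\|\tilde Y-Y^\star\|_{2\to\infty}\prec\epsilon$.*

*Proof.* Write $\Omega=\Omega^1$, $F=\check\Theta-\Theta^\star$ and $\lambda=\sqrt n\log n$. Optimality and strong concavity give
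$$c\langle3\Omega,F\odot F\rangle\le\langle\Omega\odot E,F\rangle-\lambda\operatorname{tr}F.$$
Applying (8) to factorizations of $\check\Theta$ and $\Theta^\star$ gives
$$|\langle3\Omega-J,F\odot F\rangle|\le2M_1^2\|3\Omega-J\|\,\|F\|_*.$$
By the matrix Bernstein inequality (Tropp, 2012, Theorem 6.2), $\|\Omega\odot E\|+\|3\Omega-J\|\le C_\varepsilon\sqrt{n\log n}$ with probability $1-O(n^{-\varepsilon})$. On this event, for large $n$,
$$c\|F\|_{\rm F}^2\le\lambda(\|F\|_*-\operatorname{tr}F)\le2\lambda\sqrt d\,\|F\|_{\rm F},$$
because $F$ has at most $d$ negative eigenvalues.

Thus $\|\check Y\check Y^\top-\Theta^\star\|_{\rm F}\le2\|F\|_{\rm F}\prec\sqrt n$. By (9), a common rotation of $\check Y$ and $\tilde Y$ makes $\|\check Y-Y^\star\|_{\rm F}\prec1$. Also $\|\check Y\|_{2\to\infty}\le M_1$, since $\check Y\check Y^\top\preceq\check\Theta$.

On the ball $\|y\|\le M_1$, the negative Hessian of the objective for row $i$ is at least
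$$c\sum_j\Omega_{ij}\check y_j\check y_j^\top=\tfrac c3\,Y^{\star\top}Y^\star+O_\prec(\sqrt n).$$
Its gradient at the feasible point $y_i^\star$ has norm at most
$$\Big\|\sum_j\Omega_{ij}E_{ij}y_j^\star\Big\|+(\|E\|_{2\to\infty}+C\sqrt n)\|\check Y-Y^\star\|_{\rm F}\prec\sqrt n.$$
Strong concavity proves the claim. ∎

**Lemma 2.** *We have $X=\Theta^\star+N+R$, where $R\prec1$ and $u^\top Rv\prec\epsilon$. Moreover, $\|\hat N-N\|_{\max}\prec\epsilon$.*

*Proof.* It suffices to treat the entries in fold 3. Put $H=Y^\star-\tilde Y$ and
$$D=\Theta^\star-\tilde\Theta=HY^{\star\top}+\tilde YH^\top,$$
so that $\|D\|_{\max}\prec\epsilon$. Write $B=\bar B+\tilde N$ with $\tilde N=E/\mu'(\tilde\Theta)$. Taylor's formula gives
$$\|\bar B-D-h\odot D\odot D\|_{\max}\prec\epsilon^3.\tag{10}$$
Together with $\|\tilde N-N\|_{\max}\prec\epsilon$, this proves the claim about $\hat N$.

The map $\mathcal P$ is an orthogonal projection for the Frobenius inner product, and $\|\mathcal P(F)\|_{\rm F}\le C\|F\|$. By Lemma 1, with high probability $\|\tilde\Pi\|_{\max}\le C/n$. Hence
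$$\|\mathcal P(F)\|_{\max}\le C\|F\|_{\max},\qquad\|\mathcal P(e_ie_j^\top)\|_{\rm F}\le C\epsilon.$$

Decompose $\hat D-D=D_1+D_2$, where
$$D_1=\mathcal P(3\Omega^2\odot\tilde N),\qquad D_2=\mathcal P(3\Omega^2\odot\bar B)-D.$$
Condition on the fold assignment and the edges in fold 1. For any $F$ determined by these, (6) gives
$$\langle F,D_1\rangle\prec\|\mathcal P(F)\|_{\rm F}.\tag{11}$$
In particular, $\|D_1\|_{\max}\prec\epsilon$. Also $\|D_2\|_{\max}\prec\epsilon$, and
$$D_2=\mathcal P\{(3\Omega^2-J)\odot D\}+\mathcal P\{3\Omega^2\odot(\bar B-D)\}-(I-\tilde\Pi)HH^\top(I-\tilde\Pi).$$
The three terms have Frobenius norm $O_\prec(1)$, by (8), (10) and Lemma 1 respectively.

Substituting into (3), on fold 3 we obtain
$$R=E\odot K-h\odot D\odot D_1-h\odot D\odot D_2+R_0,$$
where
$$K=\frac{J-h\odot\hat D}{\mu'(\tilde\Theta)}-\frac J{\mu'(\Theta^\star)},\qquad\|K\|_{\max}\prec\epsilon,\qquad\|R_0\|_{\max}\prec\epsilon^3.$$

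The matrix $K$ does not depend on the edges in fold 3, so (7) gives both required bounds for the first term. The second term has Frobenius norm $O_\prec(1)$. Its bilinear form is $O_\prec(\epsilon)$, by (11) with $F=\Omega^3\odot h\odot D\odot uv^\top$. The last two terms have Frobenius norm $O_\prec(\epsilon)$. ∎

With $\Pi^\perp=I-\Pi$, the derivatives of $f_0$ and $f_1$ at $G$ are
$$\dot f_0[F]=\Pi^\perp FG^++G^+F\Pi^\perp,$$
$$\dot f_1[F]=-G^+FG^++\Pi^\perp F(G^+)^2+(G^+)^2F\Pi^\perp.\tag{12}$$

**Lemma 3.** *For $j=0,1$,*
$$\hat f_j=f_j(G)+\dot f_j[N]/n+R_j,\qquad R_j\prec\epsilon^2,\qquad u^\top R_jv\prec\epsilon^3.$$

*Proof.* The nonzero eigenvalues of $G$ lie in $[M_2,M_1^2]$. For $\|F\|\le M_2/4$,
$$f_j(G+F)=\frac1{2\pi i}\oint z^{-j}(z-G-F)^{-1}dz,$$
where the contour is the circle with diameter $[M_2/2,\,M_1^2+M_2/2]$. The resolvent $\mathcal G=(z-G)^{-1}$ is bounded on this circle. Expanding it gives
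$$f_j(G+F)=f_j(G)+\dot f_j[F]+\phi_j(F)+O(\|F\|^3),$$
$$\phi_j(F)=\frac1{2\pi i}\oint z^{-j}\,\mathcal GF\mathcal GF\mathcal G\,dz.$$

By Lemma 2 and (7), the matrices $N/n$ and $N^\circ/n$ are $O_\prec(\epsilon)$, and
$$\hat G-G=N/n+O_\prec(\epsilon^2),\qquad\mathcal E=N^\circ/n+O_\prec(\epsilon^2).$$
For the last relation, apply (7) to the signs conditionally on everything else. Since $\phi_j$ is quadratic, (4) becomes
$$\hat f_j=f_j(G)+\frac{\dot f_j[N+R]}n+\frac{\phi_j(N)-\phi_j(N^\circ)}{n^2}+O_\prec(\epsilon^3).$$
This gives the operator norm bound. Lemma 2 and (12) also give $u^\top\dot f_j[R]v/n\prec\epsilon^3$.

Finally, $u^\top\phi_j(N)v$ is a quadratic form in the independent entries $N_e$. Its coefficient matrix has Frobenius norm at most
$$C\max_z\|\mathcal Gu\|\,\|\mathcal G\|_{\rm F}\,\|\mathcal Gv\|\le C\sqrt n.$$
The diagonal terms cancel against those of $u^\top\phi_j(N^\circ)v$, because $N_e^2=(N_e^\circ)^2$. By (6), the remaining terms are $O_\prec(\sqrt n)$. Division by $n^2$ completes the proof. ∎

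Define
$$x_t=G_t^+U,\qquad\xi_t=-\operatorname{vec}(x_t^\top N_tx_t)/n,\qquad\xi_t^\circ=\operatorname{vec}(x_t^\top N_t^\circ x_t)/n.$$
The pairs $(\xi_t,\xi_t^\circ)$ are independent over $t$. The two vectors are centered and have the same covariance. The vectors $n\xi_t$ and $n\xi_t^\circ$ are uniformly sub-exponential.

**Lemma 4.** *For a suitable choice of the basis $\hat U$,*
$$\hat U-U\prec\epsilon\rho,\qquad\operatorname{vec}(\hat P_t-P_t)=\xi_t+O_\prec(\rho/n),\qquad\zeta_t=\xi_t^\circ+O_\prec(\rho/n).$$

*Proof.* Let $\bar\Pi=T^{-1}\sum_t\Pi_t$ and $F=T^{-1}\sum_t\hat f_{0,t}-\bar\Pi$. By (12), $\|\sum_e\dot f_{0,t}[I_e]^2\|\le Cn$. Applying (6) over all edges of all networks, together with Lemma 3, gives
$$F\prec\epsilon T^{-1/2}+\epsilon^2\lesssim\epsilon\rho,\qquad u^\top Fv\prec\epsilon^2T^{-1/2}+\epsilon^3\lesssim\epsilon^2\rho.$$

The matrix $\bar\Pi$ equals the identity on $\mathcal C$, and its other eigenvalues are at most $1-M_3$. Let $\hat\Pi$ be the projector onto the $m$ leading eigenvectors of $\bar\Pi+F$. Choose $\hat U=\hat\Pi U(U^\top\hat\Pi U)^{-1/2}$. The first-order resolvent expansion gives
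$$\hat U=U+(I-\bar\Pi)^+FU+O(\|F\|^2).$$
Therefore $\hat U-U\prec\epsilon\rho$ and $u^\top(\hat U-U)\prec\epsilon^2\rho$.

Since $G_t^+U$ is deterministic, these bounds give $\hat U^\top G_t^+\hat U=P_t+O_\prec(\epsilon^2\rho)$. Since $\hat f_{1,t}-G_t^+\prec\epsilon$, we also have
$$\hat U^\top(\hat f_{1,t}-G_t^+)\hat U=U^\top(\hat f_{1,t}-G_t^+)U+O_\prec(\epsilon^2\rho).$$
Lemma 3, (12) and $\Pi_t^\perp U=0$ now give the expansion of $\hat P_t$.

Replacing $\hat U$ by $U$ in $\zeta_t$ costs $O_\prec(\epsilon^2\rho)$. The matrix $\tilde x_t=f_1(\hat G_t)U=x_t+O_\prec(\epsilon)$ does not depend on the signs. Each entry of
$$\tilde x_t^\top(S_t\odot\hat N_t)\tilde x_t-x_t^\top(S_t\odot N_t)x_t$$
is therefore a linear form in the signs. By Lemma 2, its coefficients have Euclidean norm $O_\prec(\epsilon)$. Applying (6) and dividing by $n$ proves the last claim. ∎

### B.3 Proof of Theorem 2

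A change of the basis $\hat U$ rotates all objects in Section 3.3 together and does not affect $\hat Z$. We use the basis of Lemma 4.

*Step 1: expansion of $\hat\Sigma$.* By (6), $T^{-1}\sum_t\xi_t\prec\rho/n$. Hence
$$\hat P-\bar P\prec\rho/n,\qquad\hat q_t=q_t+\xi_t+b_t,\qquad b_t\prec\rho/n.$$
Let $a_t=(\Sigma^+)^{1/2}q_t$. Then $q_t=\Sigma^{1/2}a_t$ and $\sum_t\|a_t\|^2\le m^2T$. We obtain
$$\hat\Sigma=\Sigma+\Sigma^{1/2}\Gamma+\Gamma^\top\Sigma^{1/2}+\Xi,\tag{13}$$
where, by (6) and Lemma 4,
$$\Gamma=\frac1T\sum_ta_t(\xi_t+b_t)^\top\prec\frac\rho n,$$
$$\Xi=\frac1T\sum_t(\xi_t\xi_t^\top-\xi_t^\circ\xi_t^{\circ\top})+O_\prec\Big(\frac\rho{n^2}\Big)\prec\frac\rho{n^2}.$$

*Step 2: effect of thresholding.* Equation (13) gives
$$\Sigma/2-(2\|\Gamma\|^2+\|\Xi\|)I\preceq\hat\Sigma\preceq\hat\Sigma_0+n^{-2}I.$$
So there is $\beta\prec1/n$ such that, simultaneously for all $y$,
$$\|\Sigma^{1/2}y\|\le\sqrt2\,\|\hat\Sigma_0^{1/2}y\|+\beta\|y\|.\tag{14}$$
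Let $K=(\hat\Sigma_0^{1/2})^+$. Thresholding ensures $\|K\|\le n$, and then (14) gives $K\Sigma^{1/2}\prec1$.

Let $\mathcal N$ project onto $\ker\Sigma$. By (13),
$$\hat\Sigma_0^{1/2}\mathcal N=K\hat\Sigma\mathcal N=K\Sigma^{1/2}\Gamma\mathcal N+K\Xi\mathcal N\prec\rho/n.\tag{15}$$

*Step 3: disagreement at $\hat L$.* Choose bases with $\|\hat V-V^\star\|_{\rm F}\le\sqrt2\,\delta(\hat L)$. The columns of $V^\star\otimes V^\star$ lie in $\ker\Sigma$. So (15) and the definition of $\hat L$ give
$$\|\hat\Sigma_0^{1/2}(\hat V\otimes\hat V)\|_{\rm F}\prec\rho/n.$$
Apply (14) to the columns of $(I-\mathcal N)(\hat V\otimes\hat V)$, and use (15) again. This yields
$$\Delta(\hat L)\prec\frac{\rho+g}n,\qquad g=\|(I-\mathcal N)(\hat V\otimes\hat V)\|_{\rm F}.$$

Under Condition 3(ii), $g\le n^{3/4}\Delta(\hat L)$, and the term involving $g$ is absorbed into the left side.

Under Condition 3(i), use
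$$g\le\|\hat V\otimes\hat V-V^\star\otimes V^\star\|_{\rm F}\le C\delta(\hat L).$$
Since $1/n\le\rho^2$, we get $\delta(\hat L)^3\prec\rho^3+\rho^2\delta(\hat L)$. Hence $g\lesssim\delta(\hat L)\prec\rho$.

In both cases $\Delta(\hat L)\prec\rho/n$. Thus $\delta(\hat L)\le\omega(\kappa\rho/n)$ with the stated probability.

*Step 4: the factors.* The eigenvalues of $\bar P$ lie in $[M_1^{-2},M_2^{-1}]$, and $Z^\star=Z(L^\star)$ up to rotation. Therefore, with high probability,
$$\operatorname{dist}(\hat Z,Z^\star)\le C\sqrt n\,\{\|\hat U-U\|+\|\hat P-\bar P\|+\delta(\hat L)\}.$$
Lemma 4 and Step 3 give the first bound.

By Lemma 1,
$$\|\tilde\Theta_t-\hat Z\hat Z^\top-W_t^\star W_t^{\star\top}\|_{\rm F}\le O_\prec(\sqrt n)+C\sqrt n\operatorname{dist}(\hat Z,Z^\star).$$
Passing to the best approximation at most doubles this error. Inequality (9) gives the second bound. ∎

### B.4 Proof of Theorem 3

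On a compact parameter interval, the Kullback–Leibler divergence between two models is at most $C\sum_t\|\Theta_t-\Theta_t'\|_{\rm F}^2$. Let $c_0>0$ be a small constant.

(i) Choose $L$, with basis $V$, attaining the maximum in $\omega(c_0/(n\sqrt T))$. Define
$$\Theta_t'=n\,\{G_t^+-UV(V^\top Q_tV)V^\top U^\top\}^+.$$
The subtracted matrix acts within $\mathcal C$ and has Frobenius norm at most $\sqrt T\Delta(L)\le c_0/n$. Hence $\Theta_t'$ has column space $\mathcal C_t$ and satisfies
$$(1-C/n)\Theta_t^\star\preceq\Theta_t'\preceq(1+C/n)\Theta_t^\star.$$
Condition 1 is thus preserved up to $o(1)$.

The forms of the new model all agree with $\bar P$ on $L$. By the argument of Section A.1, the new model has shared factor $Z(L)$. Moreover,
$$\sum_t\|\Theta_t'-\Theta_t^\star\|_{\rm F}^2\le Cn^2T\Delta(L)^2\le Cc_0^2.$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. On the other hand,
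$$\operatorname{dist}(Z(L),Z^\star)\ge\|(I-UVV^\top U^\top)Z^\star\|_{\rm F}\ge\sqrt{M_2n}\,\delta(L).$$
No estimate is closer than half this distance to both factors. So under one of the two models, the error is at least half this distance with probability at least $1/4$.

(ii) By Markov's inequality, at least half of the vectors $\sigma\in\{\pm1\}^n$ satisfy $\|U^\top\sigma\|^2\le2m$. A greedy selection gives $e^{cn}$ of them at pairwise Hamming distance at least $n/4$. Normalize the vectors $(I-UU^\top)\sigma$. Since $\|U\|_{2\to\infty}\le C/\sqrt n$, for large $n$ this gives unit vectors $v\perp\mathcal C$ with entries $O(n^{-1/2})$ and pairwise distances at least $1/2$.

Fix a unit $u\in\operatorname{col}(Z^\star)$. Let $O_v$ rotate $u$ towards $v$ by the angle $\theta=c_0/\sqrt{nT}$, fixing the orthogonal complement of their plane. Replacing each $Y_t^\star$ by $O_vY_t^\star$ changes its rows by $O(\theta)$. It leaves Conditions 1(ii)–(iii) unchanged, as well as the forms $P_t$ in the basis $O_vU$.

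The pairwise divergences are at most $Cn^2T\theta^2=Cc_0^2n$. With $Z_v=O_vZ^\star$,
$$(I-UU^\top)Z_vZ_v^\top u=\sin\theta\cos\theta\,\|Z^{\star\top}u\|^2\,v.$$
Hence, for distinct members $v,v'$ of the family,
$$\operatorname{dist}^2(Z_v,Z_{v'})\ge\frac cn\,\|Z_vZ_v^\top-Z_{v'}Z_{v'}^\top\|_{\rm F}^2\ge cn\theta^2=\frac{c\,c_0^2}T.$$
For small $c_0$, Fano's inequality completes the proof. ∎
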